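# A SHORT PROOF OF THE LOWER BOUND FOR NOISY THRESHOLD FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feige, Raghavan, Peleg and Upfal proved that a noisy decision tree needs depth $\Omega(N\log(K/Q))$ to decide, with error probability $Q$, whether at least $K<N/2$ of $N$ bits are 1. This paper gives a half-page proof, in which one average is estimated in two ways. The proof uses only counting, a likelihood ratio and the Cauchy–Schwarz inequality. It treats all values of the parameters at once, gives explicit constants, and bounds the expected number of queries. With small changes it also yields later lower bounds for general Boolean functions.

**Key words.** noisy computation, decision trees, threshold functions, lower bounds

**AMS subject classifications.** 68Q17, 68Q25, 68M15

## 1. Introduction.

An algorithm that reads its input through noise must read some bits repeatedly. Lower bounds on the amount of repetition are hard to prove because the algorithm is adaptive: it can save its queries for the bits that look doubtful. The central result of Feige, Raghavan, Peleg and Upfal [4] is a tight bound of this kind for threshold functions. Their proof, like all the later proofs that we know, first replaces the algorithm by a stronger one that works in phases and receives help from an oracle. This paper shows that it is easier to analyze the original algorithm directly.

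**1.1. Model.** A *noisy Boolean decision tree* queries variables $x_1,\dots,x_N$ adaptively, possibly flipping coins, and outputs a bit. Under the *static adversary*, each answer is correct with probability $p\in(1/2,1)$, independently of the others. Under the *dynamic adversary*, each answer is correct with probability at least $p$, given the past. The tree has *tolerance* $Q\in(0,1/2)$ if it errs with probability at most $Q$ on every input. Our lower bounds are for randomized trees and the static adversary. The upper bound is for deterministic trees and the dynamic adversary.

The *weight* of an input is its number of ones, and the threshold function $\mathrm{TH}_K^N$ equals 1 exactly on the inputs of weight at least $K$. Throughout,

$$\lambda=\frac{p}{1-p},\qquad \varepsilon=1-2Q.$$

**1.2. Related previous work.** The proof in [4] simulates the tree by a nonadaptive noisy phase followed by an adaptive noiseless phase. In between, an oracle reveals $K-1$ ones, chosen by a special rule. Four lemmas analyze the resulting allocation of balls to bins, and small $K$ is handled separately. Wang, Ghaddar, Zhu and Wang [9] refine this method to find the leading constant for $K=o(N)$, treating three ranges of the parameters.

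Gu, Li and Xu [5] remove the case analysis by means of a three-phase method, in which the oracle subsamples the variables so as to equalize their posterior weights. In [6] they use that method to prove a bound for general functions at constant tolerance, in terms of degrees in a graph of sensitive edges. The threshold bound at constant tolerance is a quick corollary. The general theorem, however, needs the three phases, concentration estimates and a study of the posterior distribution.

The closest ideas to ours come from the problem of identifying the best $K$ arms of a bandit. Simchowitz, Jamieson and Recht [8] and Chen, Li and Qiao [3] regard an inferior arm as the odd one out among the $K$ good arms, and show that it must be sampled $\Omega(\log K)$ times. They do so by altering the arms in the middle of a run, and then applying Fano's inequality, tilted measures or further reductions. We take from this work the odd-one-out viewpoint and the idea of considering only the early samples of an arm. The observation that few variables can be queried often is from [4]. Bounding the variance of an averaged likelihood ratio is standard in statistics [7], and counting pairs of inputs from both ends is familiar from adversary arguments [1], [2]. Our contribution is the way these ingredients are combined, in particular step (2.3) below, which makes the phases and the oracle unnecessary.

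**1.3. Results.** As in [4], $D^{\mathrm{Prob}}_{N,Q}(f)$ and $D^{\mathrm{Det}}_{N,Q}(f)$ are the least depths of randomized and deterministic trees for $f$ with tolerance $Q$. The theorem to be proved [4, Theorem 2.2] asserts that for $K<N/2$,

$$D^{\mathrm{Prob}}_{N,Q}(\mathrm{TH}_K^N)=\Omega(B),\qquad B=\theta N\log K+N\log_\lambda\frac{1-Q}{Q},\qquad \theta=\frac{1-\frac{Q}{1-Q}}{\log\frac1{1-p}}. \tag{1.1}$$

In §2 we prove one inequality, valid for all $N$, $K$, $p$ and $Q$, and obtain (1.1) by substitution. In §3 we include a matching upper bound. Thus the paper contains a complete proof that, for fixed $p$ and for $Q$ bounded away from $1/2$, the optimal depth is $\Theta(N\log(m/Q))$, where $m=\min\{K,N-K+1\}$. In §4 we derive the main lower bounds of [6] and [9] from the same argument. No result of the papers cited is assumed.

## 2. The lower bound.

THEOREM 2.1. *Let $1\le K\le N$. Suppose that a tree computes $\mathrm{TH}_K^N$ with tolerance $Q$, and that its expected number of queries on each input of weight $K-1$ is at most $d$. Then for every integer $t\ge0$,*

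$$\frac{d}{(N-K+1)(t+1)}\ \ge\ 1-2Q-\sqrt{\frac{Q(\lambda^t-1)}{K}}. \tag{2.1}$$

The idea is as follows. On an input of weight $K-1$, a shallow tree reads a typical zero at most $t$ times. Group this zero with the $K-1$ ones. Its $t$ answers change the likelihood of a run by a factor of at most $\lambda^t$, compared with the input in which all $K$ variables are ones. The zero could be any member of the group, and the $K$ corresponding factors are independent with mean 1. Their average is therefore close to 1 unless $\lambda^t$ is large, so the tree cannot notice the zero.

*Proof.* Identify an input with the set of indices of its ones. Draw all answers in advance, in a table whose entry $(i,j)$ is the answer to the $j$th query to $x_i$. The entries are independent of each other and of the coins of the tree. Write $\Pr_X$ and $E_X$ for probability and expectation on input $X$.

Let $A$ be the event that the tree outputs 0. Let $A_i$ be the event that it outputs 0 and queries $x_i$ at most $t$ times. We estimate in two ways the average of $\Pr_X\{A_i\}$ over all pairs $(X,i)$ with $|X|=K-1$ and $i\notin X$.

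*First fix $X$.* We have $\Pr_X\{A\}\ge1-Q$. In a run with $r$ queries, at most $r/(t+1)$ variables are queried more than $t$ times. Hence

$$\frac1{N-K+1}\sum_{i\notin X}\Pr\nolimits_X\{A_i\}\ \ge\ 1-Q-\frac{d}{(N-K+1)(t+1)}. \tag{2.2}$$

*Now fix instead $Y=X\cup\{i\}$*, an input of weight $K$. For $i\in Y$, let $W_i$ be the probability of the first $t$ entries of row $i$ when $x_i=0$, divided by their probability when $x_i=1$. The event $A_i$ does not depend on the later entries of row $i$, since it fails as soon as the tree asks for one of them. The other rows and the coins have the same distribution on $Y\setminus\{i\}$ as on $Y$. Therefore

$$\Pr\nolimits_{Y\setminus\{i\}}\{A_i\}=E_Y[W_i\mathbf 1_{A_i}]\le E_Y[W_i\mathbf 1_A]. \tag{2.3}$$

On input $Y$ the $W_i$ are independent, since they depend on different rows. Each has mean 1 and lies in $[0,\lambda^t]$, so $E_Y[W_i^2]\le\lambda^t$. Their average $W$ thus has mean 1 and variance at most $(\lambda^t-1)/K$. Since $\Pr_Y\{A\}\le Q$, the Cauchy–Schwarz inequality gives

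$$\frac1K\sum_{i\in Y}\Pr\nolimits_{Y\setminus\{i\}}\{A_i\}\ \le\ \Pr\nolimits_Y\{A\}+E_Y[(W-1)\mathbf 1_A]\ \le\ Q+\sqrt{\frac{Q(\lambda^t-1)}{K}}. \tag{2.4}$$

Average (2.2) over $X$ and (2.4) over $Y$. Both left-hand sides become the average over all pairs $(X,i)$, and (2.1) follows. □

Take $t=\lfloor\log_\lambda(1+\varepsilon^2K/(4Q))\rfloor$. The square root in (2.1) is then at most $\varepsilon/2$, and so

$$d\ \ge\ \frac{\varepsilon}{2}\,(N-K+1)\,\log_\lambda\Big(1+\frac{\varepsilon^2K}{4Q}\Big). \tag{2.5}$$

For $K<N/2$ this is the bound $\Omega(N\log(K/Q))$. We now check that it also has the dependence on $p$ and $Q$ displayed in (1.1).

COROLLARY 2.2. *For all $p$, $Q$ and $K<N/2$, we have $D^{\mathrm{Prob}}_{N,Q}(\mathrm{TH}_K^N)\ge\varepsilon^2B/96$. If $K/Q\ge16/\varepsilon^4$, then $D^{\mathrm{Prob}}_{N,Q}(\mathrm{TH}_K^N)\ge B/48$.*

*Proof.* Put $u=K/Q$ and $s=\varepsilon^2/4$. Since $\lambda<1/(1-p)$, we have $\theta\le2\varepsilon/\log\lambda$. Also $\ln\frac{1-Q}{Q}\le6\varepsilon\ln\frac1Q$. This is clear for $Q\le1/4$, and for larger $Q$ the left-hand side is $\ln(1+\varepsilon/Q)\le4\varepsilon\le6\varepsilon\ln2$. Thus $B\le6\varepsilon N\log_\lambda u$.

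By (2.5), $d\ge\frac14\varepsilon N\log_\lambda(1+su)$. Finally, $1+su\ge u^s$ always, and $su\ge u^{1/2}$ when $u\ge16/\varepsilon^4$. □

In particular, (1.1) holds with an absolute constant for every $K$ when $Q\le1/4$, and for all sufficiently large $K$ at any other tolerance. In the remaining cases the constant depends only on $Q$.

*Remark.* Some such dependence is unavoidable when $Q$ tends to $1/2$. Consider the tree that queries one random variable. With probability $1/2$ it outputs the answer, and otherwise it outputs a random bit of mean $p-(2p-1)(K-\frac12)/N$. On an input of weight $w$ it outputs 1 with probability $\frac12+(2p-1)(w-K+\frac12)/(2N)$. It therefore achieves $\varepsilon=(2p-1)/(2N)$ with depth 1, although $\theta N\log K$ is then of order $\log K$.

This affects only the first term of $B$. The second holds with an absolute constant even in this extreme range, by the argument given for OR in [4], which we recall for completeness. Fix $X$ of weight $K-1$, and let $r_i$ count the queries to $x_i$ in a tree of depth $d$. Comparing the probabilities of each path gives $Q\ge\Pr_{X\cup\{i\}}\{A\}\ge E_X[\lambda^{-r_i}\mathbf 1_A]$ for $i\notin X$. Averaging over $i$ and using convexity, we get $Q\ge(1-Q)\lambda^{-d/(N-K+1)}$.

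## 3. The upper bound.

The next theorem is [4, Theorem 2.7]. The algorithm below, with its unequal stopping levels, is due to Gu, Li and Xu [5]. We add a cutoff in order to bound the depth.

THEOREM 3.1. *For fixed $p$, $D^{\mathrm{Det}}_{N,Q}(\mathrm{TH}_K^N)=O(N\log(m/Q))$, where $m=\min\{K,N-K+1\}$.*

*Proof.* Complementing the answers and the output exchanges $K$ with $N-K+1$, so assume that $m=K$. Let $a=\lceil\log_\lambda(2K/Q)\rceil$ and $b=\lceil\log_\lambda(2N/Q)\rceil$. The *score* of a variable is its number of answers 1 minus its number of answers 0.

Take the variables in order. Query each until its score reaches $-a$, when it is *rejected*, or $b$, when it is *accepted*. Output 1 as soon as $K$ variables have been accepted, and output 0 if the variables run out. Cut the run off, with output 0, if it has not finished after $d$ queries.

For a given variable, let $e$ be the number of wrong answers minus the number of correct answers so far. Since $p\lambda^{-1}+(1-p)\lambda=1$, the quantity $\lambda^e$ is a nonnegative supermartingale. Hence $e$ ever reaches $h$ with probability at most $\lambda^{-h}$. So a given one is rejected with probability at most $Q/(2K)$, and a given zero is accepted with probability at most $Q/(2N)$.

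Suppose that the run finishes and errs. If the weight is below $K$, it has accepted a zero. Otherwise it has rejected one of the first $K$ ones. In either case this has probability at most $Q/2$.

It remains to bound the probability of a cutoff. Let $e$ now count the answers for all the variables together. At most $K$ scores are positive at any time, so $|e|\le H=Na+Kb$. Each answer multiplies $\lambda^{e/2}$ by a factor whose conditional mean is at most $\rho=2\sqrt{p(1-p)}<1$. By Markov's inequality, the run lasts $d$ queries with probability at most $\rho^d\lambda^{H/2}$. This is at most $Q/2$ for some $d=O(H+\log(1/Q))$. Since $K\ln(N/K)\le N$, we have $H=O(N\log(K/Q))$. □

The same complementation extends (2.5) to $\Omega(N\log(m/Q))$ for every $K$, so the two bounds match.

## 4. Extensions and open problems.

The proof of Theorem 2.1 uses only that the function takes one value on weight $K-1$ and the other on weight $K$. It therefore gives the bound $\Omega(N\log(m/Q))$ for every symmetric function that changes value there, including parity. This is the lower bound of [4, Theorem 2.8]. Symmetry can be dropped as well.

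THEOREM 4.1. *Let $f$ be a Boolean function. Let $G$ be a nonempty set of pairs $(X,Y)$ of inputs that differ in one variable, with $f(X)=0$ and $f(Y)=1$. Let $V_0$ and $V_1$ be the sets of inputs that occur as $X$ and as $Y$, respectively, and put $\Delta_j=|G|/|V_j|$. If a tree computes $f$ with tolerance $Q$ and at most $d$ expected queries on every input, then* (2.1) *and* (2.5) *hold with $\Delta_0$ in place of $N-K+1$ and $\Delta_1$ in place of $K$.*

*Proof.* Let $S$ be the sum over $G$ of $\Pr_X\{A_i\}$, where $i$ is the index at which $X$ and $Y$ differ. As in (2.2),

$$S\ge(1-Q)|G|-\frac{d\,|V_0|}{t+1}.$$

For fixed $Y$, let $W_i$ be the likelihood ratio of the first $t$ entries of row $i$, for the flipped value of $x_i$ against its value in $Y$. As in (2.4), an input $Y$ that lies in $k_Y$ pairs contributes at most $Qk_Y+\sqrt{Q(\lambda^t-1)k_Y}$ to $S$. Sum over $Y$, use $\sum_Y\sqrt{k_Y}\le\sqrt{|V_1||G|}$, and divide by $|G|$. □

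Let $G$ consist of all such pairs, the *sensitive edges* of $f$. Then $|G|=2^{N-1}I(f)$, where $I(f)$ is the total influence, so $\Delta_0,\Delta_1\ge I(f)/2$. This gives the bound $\Omega(I(f)\log I(f))$ of [6, Theorem 1].

More generally, consider a graph of sensitive edges with minimum degree $d_1$, in which the vertices of degree at least $d_2$ carry at least a fraction $\gamma$ of the total degree. After negating $f$ if necessary, those of them with $f=0$ meet at least a fraction $\gamma$ of the edges. These edges form a set $G$ with $\Delta_0\ge d_2$ and $\Delta_1\ge\gamma d_1$. For fixed $\gamma$ we obtain the bound $\Omega(d_2\log(1+d_1))$ of [6, Theorem 2].

Truncating the likelihood ratios gives the lower bound of [9, Theorem 1], whose leading constant is optimal for $K=o(N)$.

THEOREM 4.2. *Fix $p$ and let $Q\to0$. In the setting of Theorem* 2.1, *uniformly in $N$ and $K$,*

$$d\ge(1-o(1))\,\frac{(N-K+1)\log_\lambda(K/Q)}{2p-1}.$$

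*Proof.* Fix $\eta\in(0,1)$. Put $T=K/(Q\ln(1/Q))$ and $t=\lfloor(1-\eta)(\log_\lambda T)/(2p-1)\rfloor$. Repeat the proof of Theorem 2.1, adding to $A_i$ the requirement $W_i\le T$.

When $x_i=0$, $\log_\lambda W_i$ is a sum of $t$ independent signs of mean $2p-1$. By the weak law of large numbers, (2.2) loses only an additive $o(1)$.

In (2.3) we may now replace $W_i$ by $\min\{W_i,T\}$. On input $Y$ these variables are independent, with mean at most 1 and variance at most $T$. The bound in (2.4) becomes $Q+\sqrt{QT/K}=o(1)$.

Hence $d\ge(1-o(1))(N-K+1)(t+1)$. The theorem follows, since $\log T=(1-o(1))\log(K/Q)$ and $\eta$ is arbitrary. □

Theorem 4.1 compares only inputs that differ in one variable, so it cannot give more than $O(s\log(s/Q))$ for a function of sensitivity $s$. It would be interesting to extend the argument to overlapping blocks of variables, where the likelihood ratios are no longer independent. This might help with the question, raised in [4], of characterizing the noisy decision tree complexity of all Boolean functions.
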